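\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}

\title{Gradient domination protects against isotropic noise,\\
and anisotropy, however slight, can defeat it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sontag showed that a smooth coercive function satisfying a semiglobal
Polyak--\L{}ojasiewicz inequality (P\L{}I) is a paraboloid in suitable
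coordinates. He compared this normal form with two ladders of robustness
properties of the gradient flow, one deterministic and one stochastic, both
indexed by the function $\alpha$ in $\|\nabla f\|\ge\alpha(f-f^*)$. The stochastic
ladder also assumes a Lipschitz gradient, and we ask what remains without that
assumption. For constant isotropic noise, saturated P\L{}I alone gives
noise-to-state stability at every intensity. In contrast, in each dimension
$n\ge2$ there is one smooth, globally P\L{} function whose gradient flow is driven
to infinity by \emph{every} other constant nondegenerate noise, however weak, and
in finite time with positive probability. We then determine, under mild
regularity assumptions, which curvature bounds $\|\nabla^2f\|\le H(f-f^*)$
restore each kind of stability. The answer depends only on the limit of
$\alpha^2/H$ and on the convergence of $\int^\infty ds/H(s)$. In particular, under
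saturated P\L{}I no unbounded $H$ suffices.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Why remove the Lipschitz gradient?}

Let $f$ be smooth, with minimal value $f^*$, and put $h=f-f^*$. An estimate
$\|\nabla f\|\ge\alpha(h)$ makes the gradient flow robust to deterministic errors.
Along $\dot x=-\nabla f(x)+d$,
\[
  \dot h\ \le\ -\tfrac12\alpha(h)^2+\tfrac12\|d\|^2 .
\]
For coercive $f$ this gives input-to-state stability (ISS), small-input ISS or
integral ISS, according as $\alpha$ is of class $\K_\infty$, of class $\K$, or
positive definite \cite{S22,CJS24,S25}. Second derivatives play no part.

Cui, Jiang and Sontag \cite{CJS26} built a parallel ladder for white noise. The
same three classes give noise-to-state stability (NSS), small-covariance NSS and
integral NSS, provided that $\nabla f$ is globally Lipschitz. Other objectives
are handled there by tuning the learning rate, which changes the flow.

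In \cite{S26}, Sontag extends the normal form $f=f^*+\|\phi\|^2$ of Boumal,
Criscitiello and Rebjock \cite{BCR} to the semiglobal P\L{} class, and presents
the two ladders as governed by the behavior of $\alpha$ at infinity. The functions
of that paper, however, come with no Lipschitz bound. The LQR loss does not have
one. The reparametrization $f\mapsto\theta(h)$, which turns a semiglobal inequality
into a global one, need not preserve one. This raises a question:
\begin{quote}
\emph{Does gradient domination by itself protect a gradient flow against white
noise? If it does not, for which noises does it fail, and how much control of the
curvature repairs it?}
\end{quote}
The appearance of the Hessian in It\^o's formula does not settle this, because $h$
might simply be a poor Lyapunov function. That is what happens for isotropic
noise. For all other nondegenerate noises, we show that the obstruction is real.

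\subsection{Setting and notation}

Unless stated otherwise, $f\colon\R^n\to\R$ is smooth ($C^\infty$) and
\emph{coercive}, meaning that its sublevel sets are compact. A \emph{witness} for
$f$ is a continuous positive definite $\alpha$ with $\|\nabla f\|\ge\alpha(h)$.
Following \cite{S25,S26}, $f$ satisfies $gl$-P\L{}I if one can take
$\alpha(s)^2=cs$, and $sat$-P\L{}I if one can take $\alpha(s)^2=cs/(1+s)$, for some
$c>0$. We write $A\lesssim B$ for $A\le CB$ with a constant $C$, and $A\asymp B$ if
also $B\lesssim A$.

We study
\begin{equation}\label{eq:sde}
  dX_t=-\nabla f(X_t)\,dt+\sigma(t)\,dB_t ,\qquad \Sigma:=\sigma\sigma^\top ,
\end{equation}
where $B$ is a standard Brownian motion and $\sigma$ is bounded and measurable.
The solution exists up to a lifetime $\zeta\le\infty$, and we set $h(X_t)=\infty$
for $t\ge\zeta$. Its generator is
\[
  \A g=\Delta_\Sigma g-\langle\nabla f,\nabla g\rangle ,\qquad
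  \Delta_\Sigma g:=\tfrac12\tr(\Sigma\nabla^2g) .
\]
A covariance is \emph{scalar}, or \emph{isotropic}, if it is a multiple of the
identity.

\begin{defn}[Stability and escape]
The system \eqref{eq:sde} is \emph{NSS} \cite{DKW} if for each $\varepsilon\in(0,1)$
there are $\beta\in\mathcal{KL}$ and $\gamma\in\K$ such that
\begin{equation}\label{eq:nss}
  \Prob\bigl\{h(X_t)\le\beta(h(X_0),t)+\gamma(\|\Sigma\|_\infty)\bigr\}\ \ge\ 1-\varepsilon
\end{equation}
for all $t\ge0$, all initial states and all $\sigma$. It is
\emph{small-covariance NSS} (scNSS) \cite{CJS26} if this holds for
$\|\Sigma\|_\infty$ below some positive threshold. For a given noise, the system
\emph{escapes} if, from every initial state, $h(X_t)\to\infty$ as $t\uparrow\zeta$
almost surely. \emph{Explosion} is the event $\zeta<\infty$.
\end{defn}

Escape is incompatible with \eqref{eq:nss}. For constant $\Sigma\succ0$ we use two
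classical facts about elliptic diffusions \cite[Ch.~2]{Pinsky}.
\begin{enumerate}
\item[(P1)] The probability of reaching a given nonempty open set is bounded away
from zero on each compact set of initial states.
\item[(P2)] If from some initial state the process avoids some open ball forever
with positive probability, then the system escapes.
\end{enumerate}

\begin{defn}[Curvature bounds]
A \emph{curvature bound} is a smooth nondecreasing function
$H\colon[0,\infty)\to(0,\infty)$. It is \emph{doubling} if $H(2s)\lesssim H(s)$.
The class $\F(\alpha,H)$ consists of the smooth coercive $f\colon\R^n\to\R$ with
\[
  \|\nabla f\|\gtrsim\alpha(h),\qquad \|\nabla^2f\|\lesssim H(h),
\]
where the implied constants may depend on $f$.
\end{defn}

\subsection{Summary of the results}

The first theorem identifies the noises against which gradient domination alone
is enough.

\begin{thm}[Isotropy is the dividing line]\label{thm:dichotomy}
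\leavevmode
\begin{enumerate}
\item[(a)] Let $f$ be smooth, coercive and $sat$-P\L{}I. For constant scalar
covariances there is no explosion, and \eqref{eq:nss} holds with $\beta,\gamma$
independent of the covariance.
\item[(b)] For each $n\ge2$ there is a smooth coercive $gl$-P\L{}I function on
$\R^n$, equal to $\|x\|^2$ near its minimizer $0$, with the following property.
For every constant nonscalar $\Sigma\succ0$ the system escapes, and it explodes
with positive probability from every initial state.
\end{enumerate}
\end{thm}

The flow in (b) is ISS, and the loss decays exponentially along it in the absence
of noise. Both the size of $\Sigma$ and its relative deviation from a scalar matrix
may be arbitrarily small.

The second theorem shows how little curvature such behavior requires.

\begin{thm}[Counterexamples with prescribed curvature]\label{thm:sharp}
Let $n\ge2$, let $\alpha$ be continuous and positive definite with
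$\alpha(s)^2\lesssim s$, and let $H$ be a doubling curvature bound.
\begin{enumerate}
\item[(a)] If $\alpha^2=O(H)$ at infinity, then for each constant nonscalar
$\Sigma\succ0$ there is $f\in\F(\alpha,H)$ for which the system escapes.
\item[(b)] If $\alpha^2=o(H)$ at infinity, then there is one $f\in\F(\alpha,H)$
for which the system escapes for every constant $\Sigma\succ0$ with
$\Sigma_{12}\ne0$.
\end{enumerate}
In both cases, if $\int^\infty ds/H(s)<\infty$, then $f$ can be chosen so that
explosion occurs almost surely from every initial state.
\end{thm}

Combining this with the positive estimate of Section~\ref{sec:ito} gives a ladder
in which every rung is an equivalence.

\begin{cor}[The stochastic ladder]\label{cor:ladder}
Let $n,\alpha,H$ be as in Theorem~\ref{thm:sharp}, and suppose that
$\rho=\lim_{s\to\infty}\alpha(s)^2/H(s)$ exists in $[0,\infty]$. Then:
\begin{enumerate}
\item[(i)] every $f\in\F(\alpha,H)$ gives an NSS system if and only if
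$\rho=\infty$;
\item[(ii)] every $f\in\F(\alpha,H)$ gives an scNSS system if and only if $\rho>0$;
\item[(iii)] explosion is impossible for all $f\in\F(\alpha,H)$ and all bounded
$\sigma$ if and only if $\rho=\infty$ or $\int^\infty ds/H(s)=\infty$.
\end{enumerate}
\end{cor}

Table~\ref{tab} records what this says for the two main classes.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Class & NSS & scNSS & No explosion\\
\hline
$gl$-P\L{}I & $H(s)=o(s)$ & $H(s)=O(s)$ & $\int^\infty ds/H=\infty$\\
$sat$-P\L{}I & no $H$ suffices & $H$ bounded & $\int^\infty ds/H=\infty$\\
\hline
\end{tabular}
\caption{Necessary and sufficient conditions on $H$ for a property to hold
throughout $\F(\alpha,H)$, under the assumptions of Corollary~\ref{cor:ladder}.}
\label{tab}
\end{table}

\subsection{Relation to earlier work}

The closest result is \cite{CJS26}, which contains the ``if'' parts of (i) and
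(ii) for constant $H$. Our extension of those parts uses a standard exponential
Lyapunov function. Theorem~\ref{thm:dichotomy}(a) rests on the classical
reversibility of Langevin dynamics; what needs proof there is uniformity in time
and in the noise intensity. The main contribution is the converse direction,
Theorems~\ref{thm:dichotomy}(b) and~\ref{thm:sharp}.

Scheutzow \cite{Sch} showed that additive noise can make a globally stable planar
system explode, with no requirement of gradient structure or gradient domination.
The mechanism we use is known in physics as a Brownian motor \cite{Reimann}. In
particular, a particle in a periodic channel drifts when its two coordinates are
kept at different temperatures \cite{Ryabov}. The drift induced by noise along a
stiff valley was analyzed by Katzenberger \cite{Katz}. Li, Wang and Arora
\cite{LWA} applied that analysis to stochastic gradient descent, and observed that
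state-dependent noise can drive motion around a manifold of minimizers. We borrow
the idea of such a motor, but none of these results. Our task is to run one with
a constant covariance, all the way to infinity, in a landscape with one critical
point and with prescribed bounds on the gradient and the Hessian.

\section{What It\^o's formula gives}\label{sec:ito}

\begin{prop}[Sufficient conditions]\label{prop:ito}
Let $f\in\F(\alpha,H)$ and $\rho=\liminf_{s\to\infty}\alpha(s)^2/H(s)$. If $\rho>0$
the system is scNSS. If $\rho=\infty$ it is NSS and does not explode. If
$\int^\infty ds/H=\infty$ it does not explode.
\end{prop}

\begin{proof}
Absorb the implied constants into $\alpha$ and $H$. Suppose $\rho>0$. For
$0<S<\rho/(2n)$ put
\[
  r=r(S):=\sup\{s\ge0:\ \alpha(s)^2\le2nSH(s)\} .
\]
This is finite and nondecreasing in $S$, and it tends to $0$ with $S$. If
$\|\Sigma\|_\infty\le S$, the function $U=e^{h/S}$ satisfies
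\[
  \A U\ \le\ \frac{U}{2S}\bigl(nSH(h)-\alpha(h)^2\bigr)
  \ \le\ -cU+nH(r)e^{r/S},\qquad c:=\tfrac n2H(0),
\]
as one sees by treating $h>r$ and $h\le r$ separately. Since $U$ is coercive,
there is no explosion, and
\[
  \mathbb E\,U(X_t)\le e^{-ct}U(X_0)+2\,\frac{H(r)}{H(0)}\,e^{r/S}.
\]
By Markov's inequality, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:markov}
  h(X_t)\le\bigl(h(X_0)-cSt\bigr)^++\gamma(S),
\end{equation}
where $\gamma$ is a continuous, strictly increasing majorant of
$r+S\log\bigl(4H(r)/(\varepsilon H(0))\bigr)$ with $\gamma(0)=0$.

Fix $0<S_1<\rho/(2n)$. Assume $\|\Sigma\|_\infty\le S_1$ if $\rho<\infty$, and
make no restriction otherwise. Apply \eqref{eq:markov} with $S$ the larger of
$\|\Sigma\|_\infty$ and $\min\{S_1,h(X_0)/(1+ct)\}$; the case $S=0$ is trivial.
This gives \eqref{eq:nss} with
\[
  \beta(s,t)=\max\Bigl\{\frac s{1+ct},\,s-cS_1t\Bigr\}
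  +\gamma\Bigl(\min\Bigl\{S_1,\frac s{1+ct}\Bigr\}\Bigr).
\]

For the last claim, $G(s)=\int_0^sd\tau/H(\tau)$ is concave and unbounded. So
$G(h)$ is coercive and $\A G(h)\le\frac n2\|\Sigma\|_\infty$, which excludes
explosion.
\end{proof}

\section{Isotropic noise needs no curvature bound}\label{sec:iso}

We allow an open domain here, for use with LQR. The lifetime is then the exit
time from that domain.

\begin{thm}[Constant scalar covariance]\label{thm:iso}
Let $D\subseteq\R^n$ be open and connected. Let $f\colon D\to\R$ be smooth and
coercive, with no critical points other than its global minimizers. Assume that
$\int_De^{-h/T}dx<\infty$ for all $T>0$ and, if $D\ne\R^n$, that also
$\int_D\|\nabla f\|^2e^{-h/T}dx<\infty$ for all $T>0$. Then for $\Sigma=2TI$,
$T\ge0$, we have $\zeta=\infty$ almost surely, and \eqref{eq:nss} holds with
$\beta,\gamma$ independent of $T$.
\end{thm}

\begin{proof}
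\emph{Recurrence.} For $T>0$ the process is symmetric with respect to
$\mu_T=e^{-h/T}dx$, so its semigroup maps $\mu_T$ to a measure no larger than
$\mu_T$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on
$[1,\infty)$. Put $u_j=\chi(\|x\|-j)$ if $D=\R^n$, and $u_j=\chi(h-j)$ otherwise.
These functions have compact support, eventually equal $1$ on any compact set,
and satisfy $\int\|\nabla u_j\|^2d\mu_T\to0$. Thus compact sets have zero
capacity. By the capacity criterion for symmetric diffusions
\cite{Grig,Pinsky}, the process does not explode and almost surely visits every
nonempty open set. For $T=0$, $h$ decreases to $0$ along every trajectory.

Drive all solutions by the same Brownian motion. As the noise is additive, they
depend continuously on $(X_0,T)$, path by path, on compact intervals of existence.
By Fatou's lemma, the probabilities
\begin{equation}\label{eq:lsc}
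  \Prob\Bigl\{\max_{[0,1]}h(X)<R'\Bigr\},\qquad
  \Prob\Bigl\{\min_{[0,t]}h(X)<\delta\Bigr\}\quad(\delta>0)
\end{equation}
are lower semicontinuous in $(X_0,T)$. They increase to $1$ as $R'\to\infty$ and
$t\to\infty$ respectively. The convergence is therefore uniform on the compact
set $C_R=\{h\le R\}\times[0,R]$.

\emph{A bound for all times.} We claim that there is a finite nondecreasing
function $b$, with $b(0)=b(0^+)=0$, such that
\begin{equation}\label{eq:b}
  \Prob\{h(X_t)>b(R)\}\le\varepsilon/2\qquad\text{for all }t\ge0,\ (X_0,T)\in C_R .
\end{equation}
Choose $R'>R$ so that the first event in \eqref{eq:lsc} has probability greater
than $1-\varepsilon/4$ on $C_R$. That probability is $1$ on $C_0$ for every
$R'>0$, so we may let $R'\to0$ as $R\to0$. Only the case $T>0$, $t\ge1$ remains.
Let $M=\frac12\max_{\{h\le R'\}}|\Delta f|$. On the event just considered, the
Girsanov density with respect to $X_0+\sqrt{2T}B$ is
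\[
  \exp\Bigl(\frac{h(X_0)-h(X_1)}{2T}
  +\int_0^1\Bigl(\frac{\Delta f}2-\frac{\|\nabla f\|^2}{4T}\Bigr)(X_\tau)\,d\tau\Bigr)
  \ \le\ e^{M+R'/T}e^{-h(X_1)/T}.
\]
So the law of $X_1$, restricted to that event, is at most
$(4\pi T)^{-n/2}e^{M+R'/T}\mu_T$, and the same bound holds at all later times.
Since $\mu_T\{h>s\}\le e^{-s/(2T)}\mu_{2R}(D)$, we get, for $d>0$,
\[
  \Prob\{h(X_t)>2R'+2d\}\ \le\ \frac\varepsilon4
  +e^M\mu_{2R}(D)\sup_{0<T\le R}(4\pi T)^{-n/2}e^{-d/T}.
\]
The last term tends to $0$ as $d\to\infty$ with $R$ fixed, and also as $R\to0$
with $d$ fixed. This proves the claim.

\emph{Forgetting the initial state.} Let $q(X_0,T,t)$ be the least
$(1-\varepsilon)$-quantile of $h(X_t)$, and put
\[
  \beta_0(R,t)=\sup\bigl\{(q(X_0,T,t')-b(T))^+:\ h(X_0)\le R,\ T\ge0,\ t'\ge t\bigr\}.
\]
By \eqref{eq:b}, values $T\ge R$ contribute $0$, and $\beta_0(R,t)\le b(R)$.
Given $\delta>0$, for large $t$ the second probability in \eqref{eq:lsc} exceeds
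$1-\varepsilon/2$ on $C_R$. The strong Markov property at the hitting time of
$\{h\le\delta\}$, together with \eqref{eq:b}, then gives
$q\le b(\max\{\delta,T\})$ at all times $t'\ge t$. So $\beta_0(R,t)\le b(\delta)$.
Hence $\beta_0$ is monotone in each variable and tends to $0$ both as $R\to0$ and
as $t\to\infty$. It therefore has a $\mathcal{KL}$ majorant, and $b$ has a class
$\K$ majorant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(a)]
The gradient trajectory from $x$ converges to the compact set of minimizers and
has length at most $\int_0^{h(x)}ds/\alpha(s)$ \cite[\S3]{S26}. Under
$sat$-P\L{}I this gives $\|x\|\lesssim1+h(x)$. So $e^{-h/T}$ is integrable for
every $T>0$, and Theorem~\ref{thm:iso} applies.
\end{proof}

\section{A valley that carries the state uphill}\label{sec:valley}

Throughout this section $n=2$ and $\Sigma\succ0$ is constant.

The idea is as follows. Noise makes a particle in a narrow valley vibrate across
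it, and the vibration pushes the particle toward places where the valley is
wider. With isotropic noise these pushes cancel over a period. Now let the valley
wind, so that the strength of the transverse noise changes along it. Let it narrow
where that noise is weak and widen where it is strong. The result is a net force,
inversely proportional to the period. If the period shrinks quickly enough, this
force overcomes the slope of the valley floor.

\subsection{The periodic model}

Fix a smooth $\chi\colon\R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in
$(-2,2)$. Let $b(v)=\eta\chi(v)e^{-v}$, with $\eta>0$ so small that
$|b|,|b'|\le\frac14$. Define
\[
  Z(u,v)=v+b(v)\cos u,\qquad P(u,v)=u-b(v)\sin u .
\]
Then $\frac34\le Z_v\le\frac54$ and $|Z-v|\le\frac14$, and $(P,Z)=(u,v)$ for
$|v|\ge2$. The valley floor $\Gamma=\{Z=0\}$ is the graph of an even,
$2\pi$-periodic function of $u$, contained in $\{|v|\le\frac14\}$.

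The left side of \eqref{eq:cell} below is the generator for the potential
$\frac12mZ^2$, applied to $W$.

\begin{lem}[One function for all large stiffnesses]\label{lem:cell}
Suppose $\Sigma_{12}>0$. There are constants $c_0,C_0,m_0>0$ and a smooth function
$W=u-C_0v^2+O(1)$ on $\R^2$ such that:
\begin{enumerate}
\item[(i)] $W_u$ and $\nabla^2W$ are bounded, $|W_v|\lesssim1+|v|$, and $vW_v\le0$
for $|v|\ge2$;
\item[(ii)] $Z\langle\nabla Z,\nabla W\rangle\le0$ everywhere, and
\begin{equation}\label{eq:cell}
  \Delta_\Sigma W-mZ\langle\nabla Z,\nabla W\rangle\ \ge\ c_0(1+v^2)
  \qquad\text{for all }m\ge m_0 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The geometry of the floor.} In the strip $|v|<1$, with $w=u+iv$, the function
$F=P+iZ=w+i\eta e^{iw}$ is holomorphic. In particular $\nabla P\perp\nabla Z$
there. Its derivative $F'=1-b(v)e^{iu}$ has positive real part, so we may write
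\[
  F'=e^{-r-i\theta},\qquad|\theta|<\pi/2 .
\]
Parametrize $\Gamma$ by $p=P$. Then $dw/dp=1/F'$, and $p\mapsto u$ is increasing
and odd and fixes the multiples of $\pi$. Along $\Gamma$, both $r$ and $\theta$
are $2\pi$-periodic functions of $p$, with $r$ even and $\theta$ odd. Primes on
$r$ and $\theta$ denote $d/dp$.

On $\Gamma$, for $0<u<\pi$, we have $dv/du=b\sin u/Z_v>0$ and
$\operatorname{Im}F'<0$. Also $|F'|^2=1+2v+\eta^2e^{-2v}$ on $\Gamma$, and this
expression has derivative $2-2b^2>0$ in $v$. Hence
\begin{equation}\label{eq:signs}
  r'<0\quad\text{and}\quad0<\theta<\pi/2\qquad\text{for }0<p<\pi .
\end{equation}

\emph{The mean drift.} Put $a=\Sigma/2$, $\kappa=a_{11}-a_{22}+2ia_{12}$, and
\[
  q(\theta)=a_{11}\cos^2\theta+a_{12}\sin2\theta+a_{22}\sin^2\theta
  =\tfrac12\bigl(\tr a+\operatorname{Re}(\kappa e^{-2i\theta})\bigr)>0 .
\]
On $\Gamma$ we have $\nabla P=e^{-r}(\cos\theta,\sin\theta)$ and
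$F''=-(r'+i\theta')(F')^2$. Therefore
\[
  \langle\nabla P,a\nabla P\rangle=e^{-2r}q(\theta),\qquad
  \Delta_\Sigma P=\operatorname{Re}(\kappa F'')
  =e^{-2r}\Bigl[(\tr a-2q(\theta))\,r'+\frac{d}{dp}q(\theta)\Bigr].
\]
Their ratio is the periodic function
\[
  g(p):=\frac{\Delta_\Sigma P}{\langle\nabla P,a\nabla P\rangle}
  =\tr a\;\frac{r'}{q(\theta)}+\frac d{dp}\bigl(\log q(\theta)-2r\bigr).
\]
By the parities of $r$ and $\theta$, its mean is
\[
  \bar g=\frac{\tr a}{2\pi}\int_0^\pi
  r'\Bigl(\frac1{q(\theta)}-\frac1{q(-\theta)}\Bigr)dp .
\]
Since $q(\theta)-q(-\theta)=2a_{12}\sin2\theta$, \eqref{eq:signs} gives $\bar g>0$.
This is the only place where the anisotropy is used.

Choose $G$ so that $G'$ is a positive multiple of $\exp\int_0^p(\bar g-g)$, which
is periodic, and normalize $G'$ to have mean $1$. Then $G(P)=u+O(1)$, its
derivatives are bounded, and on $\Gamma$
\begin{equation}\label{eq:floor}
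  \Delta_\Sigma\bigl(G(P)\bigr)=\langle\nabla P,a\nabla P\rangle\,(G''+gG')
  =\langle\nabla P,a\nabla P\rangle\,\bar g\,G'>0 .
\end{equation}

\emph{Away from the floor.} Let $\psi(z)=\sqrt{1+z^4}-1$. Then
$\psi'(0)=\psi''(0)=0$, $\psi''$ is bounded, and $z\psi'(z)\ge\min\{z^4,z^2\}$. Set
\[
  W=G(P)-C_0\psi(Z).
\]
This has the stated form and satisfies (i). Moreover,
\[
  -Z\langle\nabla Z,\nabla W\rangle
  =C_0Z\psi'(Z)\|\nabla Z\|^2-G'(P)Z\langle\nabla Z,\nabla P\rangle .
\]
The last term is bounded, and it vanishes unless $1\le|v|\le2$, where
$|Z|\ge\frac34$. For $C_0$ large the right side is therefore at least
$\min\{Z^4,Z^2\}$.

By \eqref{eq:floor} and periodicity, $\Delta_\Sigma W$ has a positive lower bound
on $\{|Z|\le z_0\}$ for some $z_0>0$. This gives \eqref{eq:cell} on that set. On its
complement, $\min\{Z^4,Z^2\}\gtrsim1+v^2$ and $\Delta_\Sigma W$ is bounded, so
\eqref{eq:cell} holds for all large $m$.
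\end{proof}

\subsection{Tilting the floor and varying the period}

We now write $(x,y)$ for points of the plane.

\begin{defn}[Valley functions]\label{def:valley}
Let $f_0\ge0$, $k>0$ and $m\ge1$ be smooth even functions on $\R$. Put
$\xi(x)=\int_0^xk$ and $\lambda=mk^2$, and assume:
\begin{enumerate}
\item[(V1)] $f_0\to\infty$ as $|x|\to\infty$, and $|f_0'|/k$ is bounded;
\item[(V2)] $k'\lambda'\ge0$;
\item[(V3)] $\displaystyle\epsilon(x):=\bigl(m+|\xi|^{1/2}\bigr)\frac{|k'|}{k^2}
+\frac{|m'|}k+\frac{|k''|}{k^3}\to0$ as $|x|\to\infty$.
\end{enumerate}
The associated \emph{valley function} is
\[
  f(x,y)=f_0(x)+E(x,y),\qquad E=\tfrac12m(x)Z(u,v)^2,\qquad
  (u,v)=\bigl(\xi(x),k(x)y\bigr).
\]
Its \emph{core} is the set $\{|v|\le2\}$.
\end{defn}

Note that $f$ is even in $x$, and that (V1) forces $\xi(x)\to\infty$ as
$x\to\infty$. In the core $E\le2m$, and outside it $E=\frac12\lambda y^2$. In what
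follows, $Z$, $W$ and their derivatives are taken in the variables $(u,v)$. With
$\delta=k'/k^2$ and $e_1=(1,0)$, the chain rule gives
\begin{equation}\label{eq:gradf}
  k^{-1}\nabla f=mZ\nabla Z+\varrho\,e_1,\qquad
  \varrho=\frac{f_0'}k+\frac{m'Z^2}{2k}+m\delta vZZ_v .
\end{equation}

\begin{lem}[The gradient stays large]\label{lem:grad}
A valley function satisfies $\|\nabla f\|^2\gtrsim(f_0')^2+\lambda E$.
\end{lem}

\begin{proof}
We have $|f_y|\ge\frac34mk|Z|$, so $f_y^2\ge\lambda E$. If $|Z|\ge1$, then also
$|f_y|\gtrsim k\gtrsim|f_0'|$. If $|Z|\le1$, then \eqref{eq:gradf} and the
boundedness of $\epsilon$ give $|f_x-f_0'|\lesssim mk|Z|\lesssim|f_y|$.
\end{proof}

\begin{prop}[The state climbs]\label{prop:climb}
Suppose $\Sigma_{12}>0$. There is $m_1$, depending only on $\Sigma$, with the
following property. Let $f$ be a valley function with $m\ge m_1$ and
$|f_0'|\le k/m_1$ for all large $|x|$, and put
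\[
  V(x,y)=W\bigl(\xi(x),k(x)y\bigr)=\xi(x)-C_0v^2+O(1).
\]
Write $X_t=(x_t,y_t)$.
\begin{enumerate}
\item[(i)] There are $\ell_1,d,c_1>0$ such that, if $V(X_0)\ge\ell_1$, then with
probability at least $\frac12$,
\begin{equation}\label{eq:climb}
  V(X_t)\ge V(X_0)-d+c_1\int_0^tk(x_\tau)^2\,d\tau\qquad\text{for all }t<\zeta .
\end{equation}
\item[(ii)] Suppose also that $k$ is nondecreasing on $[0,\infty)$, that
$\int_0^\infty dx/k<\infty$, and that $m=o(k^2)$. Then on the event in (i),
$\zeta\le t_0:=c_1^{-1}\int_0^\infty dx/k$. Moreover $\zeta<\infty$ almost surely
from every initial state.
\end{enumerate}
If $\Sigma_{12}<0$, the same holds after the reflection $x\mapsto-x$.
\end{prop}

\begin{proof}
The reflection preserves $f$ and changes the sign of $\Sigma_{12}$, which accounts
for the last sentence.

\emph{The generator.} We have $k^{-1}\nabla V=\nabla W+\delta vW_ve_1$. The
nonzero second derivatives of $(u,v)$ are $u_{xx}=v_{xy}=k^2\delta$ and
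$v_{xx}=k''v/k$. By Lemma~\ref{lem:cell}(i),
\[
  \bigl|k^{-2}\Delta_\Sigma V-\Delta_\Sigma W\bigr|
  \lesssim\epsilon(1+\epsilon)(1+v^2).
\]
By \eqref{eq:gradf},
\[
  k^{-2}\langle\nabla f,\nabla V\rangle
  =mZ\langle\nabla Z,\nabla W\rangle+\varrho W_u+mZZ_u\,\delta vW_v
  +\varrho\,\delta vW_v .
\]
Here $|\varrho|\lesssim|f_0'|/k+\epsilon(1+v^2)$, which controls the second term,
and also the fourth term in the core. The third term is supported in the core and
is $O(\epsilon)$. Outside the core, $\varrho=f_0'/k+\lambda'v^2/(2k^3)$. The part of
the fourth term that contains $\lambda'$ is then nonpositive, by (V2) and
$vW_v\le0$. Altogether, on the whole plane,
\begin{equation}\label{eq:AV}
  k^{-2}\A V\ \ge\ \Delta_\Sigma W-mZ\langle\nabla Z,\nabla W\rangle
  -C\Bigl(\frac{|f_0'|}k+\epsilon\Bigr)(1+\epsilon)(1+v^2),
\end{equation}
where $C$ depends only on $\Sigma$. Take $m_1=\max\{m_0,4C/c_0\}$. By
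\eqref{eq:cell} and (V3), there is $\bar x$ such that
\begin{equation}\label{eq:AVfar}
  \A V\ge\tfrac12c_0k^2(1+v^2)\qquad\text{for }|x|\ge\bar x .
\end{equation}

\emph{Proof of (i).} Choose $\ell_0$ so large that $V\le\xi+\ell_0$ everywhere,
and that $x\ge\bar x$ and $v^2\lesssim\xi$ on $\{V>\ell_0\}$. On this set
$\delta v$ is bounded, by (V3). Hence, for some $C_1$,
\[
  \langle\nabla V,\Sigma\nabla V\rangle\le C_1\,\A V\qquad\text{on }\{V>\ell_0\}.
\]
Until the process leaves this set or explodes,
$V(X_t)=V(X_0)+\int_0^t\A V\,d\tau+N_t$, where $N$ is a continuous local
martingale with $\langle N\rangle_t\le C_1\int_0^t\A V\,d\tau$. Put $d=C_1\log2$.
By the exponential martingale inequality, with probability at least $\frac12$ we
have $N_t\ge-d-\langle N\rangle_t/(2C_1)$ throughout this time interval. That
yields \eqref{eq:climb} on the interval, with $c_1=c_0/4$. If
$\ell_1=\ell_0+d+1$, the process then cannot leave $\{V>\ell_0\}$, so the interval
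is $[0,\zeta)$.

\emph{Proof of (ii).} Let $I(t)=c_1\int_0^tk(x_\tau)^2d\tau$. On the event in (i)
we have $\xi(x_t)\ge I(t)$, so $I'\ge c_1k(\xi^{-1}(I))^2$. Every $t<\zeta$
therefore satisfies
\[
  c_1t\le\int_0^\infty\frac{du}{k(\xi^{-1}(u))^2}=\int_0^\infty\frac{dx}{k(x)} .
\]

It remains to treat arbitrary initial states. We have
\[
  \A(-y^2)=2mvZZ_v-\Sigma_{22}\ge mv^2-C_2m
\]
for some $C_2$. On $\{|x|\le\bar x\}$, \eqref{eq:AV} and Lemma~\ref{lem:cell} give
$\A V\ge-C_3(1+v^2)$. Combining these with \eqref{eq:AVfar} and $m=o(k^2)$, we see
that $\tilde V=V-(C_3+1)y^2$ satisfies $\A\tilde V\ge1$ outside a compact set $Q$.
Since $\tilde V\le\ell_1$ on $\{V\le\ell_1\}$, Dynkin's formula shows that in finite
time the process almost surely explodes or reaches $Q\cup\{V\ge\ell_1\}$.

By (P1) and the preceding paragraphs, the probability of explosion is thus at
least some $p_0>0$ from every initial state. On $\{\zeta=\infty\}$, the conditional
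probability of explosion given the past up to time $t$ stays at least $p_0$ for
all $t$. By L\'evy's zero--one law it tends to $0$ almost surely on that event. So
$\Prob\{\zeta=\infty\}=0$.
\end{proof}

\begin{ex}[A sum of two squares that explodes]\label{ex:main}
Take $f_0=x^2$, $k=1+x^2$ and $m=2\sqrt{1+x^2}$, so that
\[
  f(x,y)=x^2+\sqrt{1+x^2}\;Z\bigl(x+\tfrac13x^3,\,(1+x^2)y\bigr)^2 .
\]
Conditions (V1)--(V3) hold, and Lemma~\ref{lem:grad} shows that $f$ is
$gl$-P\L{}I. Its normal form can be read off: $f=\|\phi\|^2$ for the
diffeomorphism $\phi=(x,(1+x^2)^{1/4}Z)$ of $\R^2$. Since $m\to\infty$ and
$f_0'/k\to0$, Proposition~\ref{prop:climb}(ii) applies to every $\Sigma\succ0$
with $\Sigma_{12}\ne0$. Any correlation between the two noise components makes
this gradient flow explode almost surely.
\end{ex}

\section{Sharpness: every anisotropy, and every curvature bound}

\subsection{One function for all nonscalar covariances}

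We place several copies of Example~\ref{ex:main} in disjoint cones.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
\emph{The construction.} The linear functionals $\Sigma\mapsto e^\top\Sigma e'$,
with $e,e'$ orthonormal, vanish simultaneously exactly on the scalar matrices.
Choose finitely many pairs $(e_i,e_i')$ whose functionals already have this
property. The property is open in the choice of pairs, so we may assume that the
lines $\R e_i$ are distinct. Complete each pair to an orthonormal basis, and write
$(x_1,x_2,x'')$ for the coordinates of $x\in\R^n$ in the $i$th basis.

Choose smooth functions on $\R^n\setminus\{0\}$ with values in $[0,1]$,
homogeneous of degree $0$ and with disjoint supports, such that the $i$th equals
$1$ on a double cone around $\R e_i$ and is supported in $\{|x_1|\ge\|x\|/2\}$.
Multiply each by a fixed smooth nondecreasing function of $\|x\|/R$ that is $0$
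for $\|x\|\le R$ and $1$ for $\|x\|\ge2R$. The resulting functions $\omega_i$
satisfy $\langle x,\nabla\omega_i\rangle\ge0$ and
$\|\nabla\omega_i\|\lesssim1/\|x\|$, uniformly in $R\ge1$. With $E$ from
Example~\ref{ex:main}, define
\[
  f(x)=\|x\|^2+\sum_i\omega_i(x)\bigl(E(x_1,x_2)-x_2^2\bigr),
\]
where each summand is written in its own coordinates.

\emph{The P\L{} inequality.} It suffices to work on the support of one $\omega_i$.
Outside the core, $E-x_2^2=((1+x_1^2)^{5/2}-1)x_2^2$. So $f\ge\|x\|^2$ and
$\langle x,\nabla f\rangle\ge2f$ there, which gives $\|\nabla f\|^2\ge4f$.

In the core, $|x_2|\le2$ and $E\lesssim\|x\|$, so $f\asymp\|x\|^2$ if $R$ is large.
The vector $\tau=e_i-(Z_u/Z_v+\delta v)e_i'$ is bounded and tangent to the level
sets of $Z(\xi(x_1),k(x_1)x_2)$. Hence
$\langle\tau,\nabla E\rangle=\frac12m'Z^2=O(1)$, and
\[
  \langle\tau,\nabla f\rangle=2x_1+O(1)
\]
uniformly in $R$. For $R$ large this gives
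$\|\nabla f\|^2\gtrsim\|x\|^2\gtrsim f$. So $f$ is coercive and $gl$-P\L{}I, with
minimizer $0$.

\emph{Explosion.} Let $\Sigma\succ0$ be nonscalar. Choose $i$ with
$e_i^\top\Sigma e_i'\ne0$. Replacing $e_i$ by $-e_i$ does not change $f$, so we may
assume this number is positive. Where $\omega_i=1$, $f$ equals the model function
$x_1^2+E(x_1,x_2)+\|x''\|^2$. For the model, $(x_1,x_2)$ is the process of
Example~\ref{ex:main} and $x''$ is an Ornstein--Uhlenbeck process.

Start the model in the open set $\{V>\ell,\ \|x''\|<1\}$, with $\ell\ge\ell_1$.
With probability at least $\frac34$, $x''$ stays in a fixed large ball up to time
$t_0$. With probability at least $\frac14$, this happens together with
\eqref{eq:climb}. Then $\zeta\le t_0$, and until time $\zeta$,
\[
  \xi(x_1)\ge\ell-O(1),\qquad |x_2|\lesssim\xi(x_1)^{1/2}/k(x_1)\lesssim1 .
\]
For $\ell$ large, such a path stays in the interior of $\{\omega_i=1\}$, so it also
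solves \eqref{eq:sde} for $f$. It explodes without visiting the unit ball. Now (P1)
gives explosion with positive probability from every initial state, and (P2)
gives escape.
\end{proof}

\subsection{Fitting the valley to a given curvature bound}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
A nonscalar $\Sigma$ has $\Sigma_{12}\ne0$ in some orthonormal basis, so we may
assume this in (a) as well. We first take $n=2$. Replacing $H$ by
$\min\{H,(1+s)^{3/2}\}$ preserves monotonicity, doubling, the relation with
$\alpha^2$, and the convergence or divergence of $\int^\infty ds/H$. Smoothness of
$H$ is not used below. So assume $H\lesssim(1+s)^{3/2}$.

\emph{Step 1: the scales.} Call a positive smooth function $g$ on $[1,\infty)$
\emph{tame} if $|g^{(j)}(s)|\lesssim g(s)/s^j$ for $j=1,2$. Products and powers of
tame functions are tame, and a tame function takes comparable values at
comparable arguments. Averaging $H(s\tau)$ against a smooth bump in
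$\tau\in[1,2]$, and multiplying by a constant, gives a tame nondecreasing
$\Lambda\ge2$ with $\Lambda\asymp H$. If $H$ is bounded, take $\Lambda=2$ instead.

In case (a), let $M$ be a constant with $M\ge\max\{1,m_1\}$, where $m_1$ comes from
Proposition~\ref{prop:climb}. In case (b), let $\mu\ge1$ be smooth, nondecreasing
and unbounded, with $s\mu'(s)\le1$ and $s^2\mu''(s)$ bounded. Such a function can
grow as slowly as we wish: add up widely separated smooth steps in the variable
$\log s$. Put $M=\mu\circ\Lambda$ if $\Lambda$ is unbounded, and $M=\mu$ otherwise.
Define the tame functions
\[
  K=(\Lambda/M)^{1/2},\qquad J=K/M .
\]
Either $\Lambda$ is constant or $K$ is nondecreasing, because $s/\mu(s)$ is
nondecreasing. The following hold in case (a), and hold in case (b) if $\mu$ grows
slowly enough:
\begin{equation}\label{eq:slow}
  M\lesssim\log(2+s),\qquad \alpha\lesssim J,\qquad J^2+\frac1\Lambda\gtrsim1,\qquad
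  \int^\infty\frac{M^2}\Lambda<\infty\ \text{ if }\int^\infty\frac1H<\infty .
\end{equation}

\emph{Step 2: the valley.} Fix $s_0\ge1$ with $2M(s)<s^2$ for $s\ge s_0$. Let
$\iota$ be smooth, odd and nondecreasing, with $\iota'(0)>0$ and $\iota=1$ on
$[1,\infty)$. Solve
\[
  s'(x)=\iota(x)J(s(x)),\qquad s(0)=s_0 .
\]
Since $J\lesssim s^{3/4}$, the solution exists on $\R$. It is even and tends to
infinity. Set
\[
  f_0=s-s_0,\qquad k=K(s),\qquad m=M(s),\qquad\text{so that }\lambda=\Lambda(s).
\]
For every tame $g$,
\begin{equation}\label{eq:tame}
  \Bigl|\frac{d^j}{dx^j}\,g(s)\Bigr|\lesssim g(s)\Bigl(\frac{J(s)}s\Bigr)^j,
  \qquad j=1,2 .
\end{equation}
Since $k\,dx=M\,ds$ for $x\ge1$, we obtain
\[
  \frac{|f_0'|}k\le\frac1m,\qquad|\xi|\lesssim ms,\qquad
  \frac{|k'|}{k^2}\lesssim\frac1{ms},\qquad
  \frac{|m'|}k\lesssim\frac1s,\qquad\frac{|k''|}{k^3}\lesssim\frac1{(ms)^2}.
\]
So $f=f_0+E$ is a valley function with $f^*=0$, and
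Proposition~\ref{prop:climb}(i) applies. In case (a) it applies to the given
$\Sigma$, and in case (b) to every $\Sigma\succ0$ with $\Sigma_{12}\ne0$.

Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:witness}
  \|\nabla f\|^2\gtrsim\min\{h,\,J(1+h)^2\}\gtrsim\alpha(h)^2 .
\end{equation}
Indeed, if $|x|\le1$ or $E\ge f_0$, then $(f_0')^2+\lambda E\gtrsim h$. Otherwise
$1+h\asymp s$ and $|f_0'|=J(s)$.

For the Hessian, \eqref{eq:tame} gives $\|\nabla^2f\|\lesssim mk^2=\lambda$ in the
core. Outside the core, differentiate $f_0+\frac12\lambda y^2$ and use
$J^2\le\Lambda$. In both regions,
\begin{equation}\label{eq:hess}
  \|\nabla^2f\|\lesssim\lambda\,(1+E/s^2),\qquad\text{and}\qquad\lambda\lesssim H(h).
\end{equation}

\emph{Step 3: the case $\int^\infty ds/H<\infty$.} Monotonicity gives
$H(h)\gtrsim h$. As $\lambda\lesssim s^2$, \eqref{eq:hess} yields
$\|\nabla^2f\|\lesssim\lambda+E\lesssim H(h)$. So $f\in\F(\alpha,H)$. Moreover $k$
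is nondecreasing on $[0,\infty)$, $m=o(k^2)$, and
\[
  \int_1^\infty\frac{dx}k=\int_{s(1)}^\infty\frac{M^2}\Lambda\,ds<\infty .
\]
Proposition~\ref{prop:climb}(ii) gives almost sure explosion.

\emph{Step 4: the case $\int^\infty ds/H=\infty$.} Now the term $E/s^2$ in
\eqref{eq:hess} may be too large, so we lower the walls far from the floor. Let
$\nu$ be smooth, concave and nondecreasing, with $\nu(t)=t$ for $t\le1$ and $\nu$
constant for $t\ge2$. With $z=Z/k$, redefine
\[
  f=f_0+\tfrac12z^2+s^2\nu(t),\qquad t=\frac{(\lambda-1)z^2}{2s^2}.
\]
This function is smooth and coercive. On $\{t\le1\}$ it agrees with the valley
function, and $E\le2s^2$ there, so \eqref{eq:witness} and \eqref{eq:hess} give the
required bounds. The core lies in $\{t<1\}$, by the choice of $s_0$.

On $\{t\ge1\}$ we therefore have $z=y$, $y^2\ge s^2/\lambda$ and
$h\asymp s^2+y^2$. By \eqref{eq:tame}, on $\{1\le t\le2\}$ the derivatives of $t$ of
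order $j=1,2$ are $O((\sqrt\lambda/s)^j)$. It follows that
$\|\nabla^2f\|\lesssim\lambda$ on all of $\{t\ge1\}$. Also
\[
  f_y=y\bigl(1+(\lambda-1)\nu'\bigr),\qquad
  f_x=f_0'+2sf_0'\,(\nu-t\nu')+\tfrac12\nu'\lambda'y^2 .
\]
The three terms of $f_x$ all have the sign of $x$. If $\nu'(t)\ge\frac12$, then
$f_y^2\gtrsim s^2+y^2$. If $\nu'(t)<\frac12$, concavity gives
$\nu-t\nu'\ge1-\nu'>\frac12$, and so
\[
  \|\nabla f\|^2\gtrsim y^2+s^2\bigl((f_0')^2+1/\lambda\bigr)\gtrsim y^2+s^2
\]
by \eqref{eq:slow}. Thus \eqref{eq:witness} persists, and $f\in\F(\alpha,H)$.

On $\{V>\ell\}$ we have $E\lesssim m(1+|\xi|)\lesssim m^2s=o(s^2)$. So for large
$\ell$ this set lies in $\{t<1\}$, where nothing was changed. By
Proposition~\ref{prop:climb}(i), a process started with $V$ sufficiently large stays
there with probability at least $\frac12$. By (P2), the system escapes.

\emph{Step 5: higher dimensions.} For $n>2$, add $\frac12\sum_{j\ge3}x_j^2$ to the
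planar function. The Hessian bound is preserved. So is \eqref{eq:witness}, because
one of the two summands accounts for at least half of $h$. The first two
coordinates solve the planar equation, with the leading $2\times2$ block of
$\Sigma$ as covariance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ladder}]
The ``if'' statements are Proposition~\ref{prop:ito}. If $\rho<\infty$,
Theorem~\ref{thm:sharp}(a) gives a system that is not NSS, and one that explodes
when $\int^\infty ds/H<\infty$. If $\rho=0$, Theorem~\ref{thm:sharp}(b) gives a
system that escapes for arbitrarily small covariances, and so is not scNSS.
\end{proof}

\section{Consequences for LQR and logistic regression}

\subsection{Continuous-time LQR}

In this subsection $k$ denotes a feedback gain. Let $(A,B)$ be stabilizable,
$R\succ0$, $Q\succeq0$ and $(A,\sqrt Q)$ observable. Let
$\mathcal L(k)=\tr P_k$ be the LQR loss on the set $D$ of stabilizing gains. Then
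$D$ is connected, and $\mathcal L$ is coercive with a single critical point
\cite{CJS24,S26}. Its gradient is not globally Lipschitz.

\begin{cor}
Under constant isotropic noise of any intensity, the gradient flow of
$\mathcal L$, with its learning rate unchanged, almost surely remains stabilizing
for all time, and it satisfies \eqref{eq:nss}.
\end{cor}

\begin{proof}
The loss is rational and $D$ is semialgebraic. So the maximum of
$\|k\|+\|\nabla\mathcal L(k)\|$ on the compact set $\{h\le s\}$ is a semialgebraic
function of $s$, and grows at most polynomially. Both integrals in
Theorem~\ref{thm:iso} are therefore finite.
\end{proof}

\subsection{Logistic regression}

For data that are not even weakly separable, the logistic loss is coercive and
$sat$-P\L{}I, and has a Lipschitz gradient \cite{CJS26,S26}. These properties give
scNSS. Theorem~\ref{thm:dichotomy}(a) removes the smallness restriction for
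constant isotropic noise. Theorem~\ref{thm:sharp}(a), with $H$ constant, shows that
the same three properties do not exclude escape for any given nonscalar
$\Sigma\succ0$. A proof of full NSS for logistic regression must therefore use
something more, such as convexity.

\section{Discussion}

The deterministic ladder is governed by $\alpha$. The stochastic ladder is governed
by $\alpha^2/H$, and the two look alike when the gradient is Lipschitz because $H$
is then constant. The normal form does not help: Example~\ref{ex:main} is an
explicit sum of two squares and is globally P\L{}. What makes constant isotropic
noise harmless is the invariant measure $e^{-h/T}dx$, which depends on the values
of $f$ and not on its curvature.

The limits of the results should be kept in mind. The converse statements concern
the worst function in a class, and assume nondegenerate noise. For the single
function of Theorem~\ref{thm:dichotomy}(b), escape is almost sure, but we have
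proved explosion only with positive probability. Three questions remain.

\begin{enumerate}
\item Does Theorem~\ref{thm:dichotomy}(a) extend to scalar covariances that vary in
time? There is then no fixed invariant measure.
\item Can a coercive, globally P\L{} polynomial escape under anisotropic noise? Our
valleys wind infinitely often, which a semialgebraic valley cannot do. The same
question arises for the LQR loss.
\item How does the threshold depend on the amount of anisotropy?
Proposition~\ref{prop:ito} uses only $\|\Sigma\|$, while Theorem~\ref{thm:iso}
suggests that the admissible curvature should grow as $\Sigma$ approaches a scalar
matrix.
\end{enumerate}

\end{document}
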